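# Limits of offline evaluation of bandit algorithms in a drifting world

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline evaluation of a learning algorithm suffers from time acceleration: with $K$ actions, replay keeps one logged record in $K$. Nicol, Mary and Preux proposed to bootstrap the log, window by window when the world drifts. We study how far this method, or any other, can go. We consider $T$ rounds of a $K$-armed bandit whose click probabilities lie in $[1/4,3/4]$ and drift by a total amount $V\ge1$. The log has one uniformly sampled record per round.

For algorithms on which a single user has influence at most $L\ge2$, and $V\le cT/(K\log K)$, the minimax error has order $\min\{1,L(KV\log K/T)^{1/3}\}$. The windowed bootstrap attains it. For fixed $K$ and $V\le T^{1/10}$, we also obtain the rate for longer logs, up to $KT$ records.

Without any stability assumption, there is a threshold on memory. Fix $K$, let $V\le\sqrt T$, and bound the drift per round by $V/T$. Every algorithm that restarts each $c(T/V)^{2/3}\log T$ rounds can be evaluated with polynomially small error. Some algorithm that restarts each $C(T/V)^{2/3}\log T$ rounds cannot be evaluated consistently, although one live test measures it accurately. The lower bounds treat the log as an eavesdropper on the live system.

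## 1. Introduction

On a news website, the appeal of an article changes from one hour to the next. Such sites use online learning algorithms, and would like to know how well an algorithm performs before showing it to users. The usual tool is a log in which items were displayed uniformly at random. The replay method runs the algorithm on this log and discards the records that disagree with its choices.

Nicol, Mary and Preux (2014) observed that the replayed algorithm then sees the world change $K$ times too fast. Logging for a longer period does not help, because later records describe a different world. Their remedy, Bootstrapped Replay on Expanded Data (BRED), resamples the log. They analyze it for fixed policies in a static world, and argue that a solution of the static problem should carry over to the dynamic one. On real data they apply it to successive windows, and note a bias/variance trade-off in the window length.

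This paper studies the dynamic problem itself, in the bandit model of Section 2. It has three conclusions.

1. **The windowed bootstrap cannot be improved for stable algorithms.** Suppose that $K$, the total drift and the influence of one user are bounded, and that the log has one record per round. The best possible error is then of order $T^{-1/3}$. Learning without drift, or drift without learning, allows $T^{-1/2}$.

2. **Even slight time acceleration is costly.** Under the same boundedness assumptions, a log of $(1-\delta)KT$ records with $0\le\delta\le1/2$ gives minimax error of order $T^{-1/2}+\delta T^{-1/3}$. An optimal method uses real records first and bootstraps only the missing ones.

3. **Without stability, memory decides.** For fixed $K$, drift at most $1/T$ per round and one record per round, consistent evaluation stops being possible when the algorithm remembers of order $T^{2/3}\log T$ rounds.

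The lower bounds hold for all estimators, including those that know the code of the evaluated algorithm. They are worst-case statements over classes of algorithms, and the hard algorithms are built for the purpose.

## 2. Background on drifting bandits and notations

### 2.1 Drifting bandits

There are $K\ge2$ arms and $T$ rounds. An environment is a table $\mu\in[0,1]^{T\times K}$ with rows $\mu_t$. Playing arm $a$ at round $t$ yields a click with probability $\mu_t(a)$, independently of the past. We use no contexts, so the lower bounds apply a fortiori to contextual bandits.

We consider two classes of tables, both with entries in $[1/4,3/4]$.

- $\mathcal M_V$ is defined by $\sum_t\|\mu_{t+1}-\mu_t\|_\infty\le V$. This is the variation budget of Besbes, Gur and Zeevi (2014).
- $\mathcal S_V\subset\mathcal M_V$ is defined by $\|\mu_{t+1}-\mu_t\|_\infty\le V/T$ for all $t$.

For a possibly randomized algorithm $A$, let $G_A(\mu)$ be its expected number of clicks. Its click-through rate (CTR) is $g_A(\mu)=G_A(\mu)/T$. Summing over histories shows that $G_A$ is a polynomial which is affine in each row. Hence $\mathbb E\,g_A(r)=g_A(\mathbb E\,r)$ for any random table $r$ with independent rows.

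We also consider two classes of algorithms.

**Stability.** $A$ is *$L$-stable* if changing one row of the table, that is, one user, changes $G_A$ by at most $L$. Equivalently, the absolute values of the coefficients of each row sum to at most $L$. For all tables in $[0,1]^{T\times K}$, this gives
$$|g_A(\mu)-g_A(\mu')|\le\frac LT\sum_t\|\mu_t-\mu'_t\|_\infty.\tag{1}$$
Fixed policies are $1$-stable. The supplementary material shows that a standard exponential-weights learner is $(3+2\log K)$-stable. The value $L=\infty$ imposes no constraint.

**Memory.** $A$ has *memory $\tau$* if the horizon is cut into fixed episodes of at most $\tau$ rounds, and $A$ starts afresh in each, with independent randomness. Its behavior within an episode is arbitrary.

### 2.2 Evaluation

The log has $n$ independent records. Record $i$ is taken at round $\lceil iT/n\rceil$ and contains a uniform arm and its click. An interval of $w$ rounds thus contains $wn/T$ records, up to one. The setting of Nicol et al. is $n=T$. We assume $n\le KT$ and write
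$$m=\frac nK,\qquad \delta=1-\frac mT,\qquad \ell=\log(1+K),\qquad \Lambda=\log\bigl(1+\min\{K,T/m\}\bigr).$$
Thus $T/m$ is the time acceleration factor, and $\delta$ is the fraction of the required data that replay lacks.

The *minimax error* of $A$ over a class $\mathcal M$ is
$$\mathcal R(A,\mathcal M)=\inf_{\hat g}\ \sup_{\mu\in\mathcal M}\ \mathbb E\,|\hat g-g_A(\mu)|,$$
where $\hat g$ is any possibly randomized function of the log and may depend on $A$.

Logarithms are natural. The letters $c,C$ denote positive constants, absolute unless stated otherwise, and $\asymp$ means equality up to such constants.

## 3. The drift issue with replay and bootstrap methodologies

Replay is due to Langford, Strehl and Wortman (2008) and Li et al. (2011). Dudík et al. (2012) improve its use of data for learning algorithms. Mandel et al. (2016) keep a queue of records for each action. Praharaj et al. (2026) fit a simulator to the log in order to draw inferences about an algorithm's average reward. The guarantees in these works concern a stationary environment. Work on changing environments, such as Liu et al. (2023), evaluates a given policy. We know of no earlier minimax bound for evaluating a learning algorithm under drift.

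Neither ingredient is an obstacle by itself when $n=T$. For a fixed policy, importance weighting has error at most $\sqrt{K/T}$, whatever the drift. In a static world, (1) shows that running an $L$-stable algorithm on the empirical click rates has error $O(L\sqrt{K\log K/T})$.

With both ingredients, the natural approach is to estimate the whole table, at the nonparametric rate $T^{-1/3}$. One could hope to do better, since only one number is wanted and the errors of different windows might cancel.

The obstacle is that a live algorithm can watch a few arms more closely than a uniform log does. Think of the small movements of these arms as a message, received by the algorithm through a good channel and by the log through a worse one. Take a random code whose rate lies between the information rates of the two channels. The algorithm can tell whether the drift is a codeword, while the log cannot.

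This is the principle of wiretap coding (Wyner, 1975), in the stealth form of Hou and Kramer (2014). We use the soft covering lemma (Han and Verdú, 1993; Hayashi, 2006). The remaining work is to make the receiver a stable bandit algorithm, and to handle two channels of nearly equal quality.

## 4. Replay on completed data

Our upper bounds use two estimators, both of which treat $A$ as a black box. The first tops up real records with synthetic ones, as in sample amplification (Axelrod et al., 2020), and keeps each real record near its original time.

> **Algorithm 1: Completed replay.** Parameters: integers $u\le w\le T$.
>
> 1. Cut the horizon into windows with lengths in $[w,2w)$. Cut each window into blocks with lengths in $[u,2u)$.
> 2. Start from an empty table. For each block and arm $a$, write the block's logged clicks of $a$ in column $a$, from the block's first row downwards. Discard any surplus.
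> 3. Fill each remaining cell with the mean logged click of its arm in its window, or with $1/2$ if there is no such record.
> 4. Return $g_A$ of the completed table.

The last step amounts to averaging many runs of $A$. Playing a cell filled in step 3 is the same as drawing a bootstrap record of that arm. If step 2 is skipped, we therefore obtain BRED applied to each window, in the version that resamples until every round is served. We call this *windowed BRED*.

The second estimator is for algorithms of memory $\tau$ and $n=T$. It simulates worlds in which a small fraction $\theta$ of the feedback is real, and extrapolates to $\theta=1$. The idea is related to simulation-extrapolation (Cook and Stefanski, 1994) and to analytic continuation in population recovery (Moitra and Saks, 2013).

> **Algorithm 2: Extrapolated replay.** Parameters: integers $u\le w\le\tau$, nodes $\theta_i\in[0,1/(8K)]$ and weights $\omega_i$.
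>
> 1. Merge adjacent episodes so that their lengths lie in $[\tau,3\tau)$. Cut each into windows and blocks as above.
> 2. On each window, let $\nu_t(a)$ be the average of $K\mathbf 1\{a_s=a\}r_s$ over the records $(a_s,r_s)$ of its odd rounds, clipped to $[1/4,3/4]$.
> 3. For each node $\theta$, run $A$ once. When it plays $a$ at round $t$, with probability $\theta$ serve it an even-round record of $a$ from the current block that this run has not yet used. Otherwise, or if none is left, serve a click with probability $\nu_t(a)$. Let $\hat g(\theta)$ be the CTR of the run.
> 4. Return $\sum_i\omega_i\hat g(\theta_i)$.

## 5. Theoretical analysis

We first state the result for stable algorithms. Let $\mathcal R_L$ be the supremum of $\mathcal R(A,\mathcal M_V)$ over $L$-stable algorithms.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $L\ge2$, $m\le T$ and $1\le V\le c_0m/\ell$. Put $\varepsilon=(V\ell/m)^{1/3}$ and $\beta=(V\ell/T)^{2/9}$. Then*
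$$c\min\Big\{1,\ L\Big(\frac1{\sqrt m}+\delta\Big(\frac{V\Lambda}m\Big)^{1/3}\Big)\Big\}\ \le\ \mathcal R_L\ \le\ CL\Big(\frac1{\sqrt T}+(\delta+\beta)\,\varepsilon\Big).$$
*Algorithm 1 attains the upper bound. Windowed BRED has error at most $CL\varepsilon$.*

**Corollary 1.** *Make the assumptions of Theorem 1.*

*(a) If $n\le T$, then $\mathcal R_L\asymp\min\{1,L(KV\log K/n)^{1/3}\}$, and windowed BRED attains this rate.*

*(b) If $V\le T^{1/10}$, then, with constants depending only on $K$,*
$$\mathcal R_L\asymp\min\Big\{1,\ L\Big(\frac1{\sqrt n}+\Big(1-\frac n{KT}\Big)\Big(\frac Vn\Big)^{1/3}\Big)\Big\}.$$

*Proof.* In (a) we have $\delta\ge1/2$ and $\Lambda=\ell$. In (b), either $\delta\ge1/2\ge\beta/2$, or $m\ge T/2$ and $\beta\varepsilon\le C(V/T)^{5/9}\le CT^{-1/2}$. ∎

The second result locates the threshold on memory.

**Theorem 2.** *Let $n=T$.*

*(i) For all large $T$, all $K\ge2$, $1\le V\le T$ and $2\le L\le\infty$, there is an $L$-stable algorithm $A$ with memory $C(T/V)^{2/3}\log T$, using $T^{O(1)}$ arithmetic operations, such that*
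$$\mathcal R(A,\mathcal S_V)\ge\tfrac1{100}\min\{1,\ cL(V/T)^{1/3}\}.$$
*For $L=\infty$ the error is thus at least $1/100$.*

*(ii) For each $K$ there are $c_1,c_2>0$ such that, for all large $T$ and $1\le V\le\sqrt T$, Algorithm 2 evaluates every algorithm with memory $c_1(T/V)^{2/3}\log T$ with expected error at most $T^{-c_2}$, uniformly over $\mathcal S_V$.*

The proofs are organized as follows. We first turn any information gap between the live system and the log into a lower bound. We then compute this gap and choose the parameters. Finally we analyze the two estimators.

### 5.1 A drift that only the live system can read

Fix positive integers $q\le K-1$ and $v,w,k,J$ with $2kwJ\le T$, and an amplitude $0<b\le1/4$. Fix a profile $\varphi:\{1,\dots,w\}\to[0,1]$ whose *plateau* $\{\varphi=1\}$ has at least $\max\{qv,w/2\}$ points. Put $\lambda=\log(q+1)$.

By default, arms $1,\dots,K-1$ have click probability $1/2$, and arm $K$ has $1/4$. The first $2kwJ$ rounds form $J$ epochs of equal length. The first half of an epoch consists of $k$ windows of $w$ rounds, each carrying a symbol $x\in\{0,\dots,q\}$. A symbol $x\ge1$ raises arm $x$ by $b\varphi(s)$ at the $s$-th round of its window. The symbol $0$ does nothing. Each epoch thus carries a word in $\{0,\dots,q\}^k$. Let $\mathcal F$ be the family of all such tables.

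For a uniform symbol, we compare two mutual informations.

- $I$ is the information about the symbol in $v$ plateau observations of each of the arms $1,\dots,q$.
- $I_j$ is the information about the symbol of window $j$ in the log records of that window.

**Proposition 1.** *Let $L\ge2$. Suppose that, for some $\gamma>0$ and in every epoch,*
$$\frac1k\sum_{j=1}^kI_j\le I-4\gamma\lambda,\qquad k\gamma^2\ge100\log(2J).\tag{2}$$
*Then some $L$-stable algorithm $A$ with memory $2kw$ satisfies*
$$\mathcal R(A,\mathcal F)\ge\frac3{64}\cdot\frac{kwJ}T\cdot\alpha,\qquad\text{where }\alpha=\min\Big\{1,\frac{L\gamma\lambda}{1152\,vb}\Big\}.$$
*Its number of operations is polynomial in $T$ and $(q+1)^k$.*

We recall the soft covering lemma with its short proof.

**Lemma 1.** *Let $X$ be uniform on a finite set, and let $Y$ have law $P_x$ given $X=x$. Let $\bar P$ be the law of $Y$, and let $f_x=dP_x/d\bar P$. If $X_1,\dots,X_M$ are independent copies of $X$, then for every real $R$,*
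$$\mathbb E\,\mathrm{TV}\Big(\frac1M\sum_iP_{X_i},\ \bar P\Big)\le\Pr\big(\log f_X(Y)>R\big)+\frac12\sqrt{e^R/M}.$$

*Proof.* The left side is $\frac12\mathbb E|M^{-1}\sum_if_{X_i}(Y')-1|$, with $Y'\sim\bar P$ independent of the $X_i$. Split $f$ according to whether $f>e^R$, and center each part given $Y'$. The large part contributes at most its mean, which is the first term. The small part has second moment at most $e^R$, so Cauchy–Schwarz gives the second term. ∎

*Proof of Proposition 1.* Since $I\le\lambda$, we have $\gamma\le1/4$. Put $z=k\gamma\lambda\ge k\gamma^2$ and $M=\lceil e^{kI-2z}\rceil\le2e^{kI-2z}$. Draw a codebook $\mathcal C$ of $M$ independent uniform words.

**The algorithm.** In each window, $A$ assigns $v$ plateau rounds to each of the arms $1,\dots,q$, uniformly at random, and plays arm 1 in the other rounds. Let $y_j\in\{0,1\}^{q\times v}$ be the clicks in the assigned rounds of window $j$. Let $p_x$ be their law under symbol $x$, and let $\bar p$ be the average of the $p_x$. At the middle of the epoch, $A$ computes
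$$Z=\log\Big(\frac1M\sum_{x\in\mathcal C}\prod_{j=1}^k\frac{p_{x_j}(y_j)}{\bar p(y_j)}\Big),\qquad\psi=\min\{1,\,2Z_+/z\}.$$
In each round of the second half, it plays arm $K$ with probability $\alpha\psi$ and arm 1 otherwise. It then restarts. After the last epoch it plays arm 1.

We compare two priors on $\mathcal F$. The words of the epochs are independent under both. They are uniform on all words under prior 0, and uniform on $\mathcal C$ under prior 1.

For any channel with a uniform input symbol, the information density $\iota=\log f_X(Y)$ satisfies $\iota\le\lambda$ and $\Pr(\iota<-s)\le e^{-s}$. Therefore
$$\mathbb E\,\iota^2\le\lambda^2+2\le6\lambda^2.\tag{3}$$

**The algorithm separates the priors.** Under prior 0 we have $\mathbb E_0e^Z=1$ for every codebook, so $\mathbb E_0\psi\le2/z\le2/(k\gamma^2)$.

Under prior 1, keeping only the true word in the sum gives
$$Z\ge\sum_j\iota_j-kI+2z-\log2,$$
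where the $\iota_j$ are the live information densities. After averaging over $\mathcal C$, they are independent with mean $I$. Thus $\psi=1$ unless $\sum_j\iota_j<kI-z$. By (3) and Chebyshev's inequality, this event has probability at most $6/(k\gamma^2)$.

**The log does not.** Apply Lemma 1 to the log of one epoch, with $R=kI-3z$. Its information density is a sum of $k$ independent terms, each at most $\lambda$, and its mean is at most $R-z$ by (2). The one-sided Bernstein inequality and (3) bound the first term of the lemma by
$$\exp\Big(-\frac{z^2}{2(6k\lambda^2+\lambda z/3)}\Big)\le e^{-k\gamma^2/13}.$$
The second term is at most $e^{-z/2}\le e^{-k\gamma^2/13}$.

Let $\Delta$ be the total variation distance between the laws of the whole log under the two priors. Summing over epochs gives $\mathbb E\Delta\le2Je^{-k\gamma^2/13}$. By (2), $2Je^{-k\gamma^2/13}+8/(k\gamma^2)\le1/4$. We can therefore fix a codebook for which
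$$\mathbb E_1\psi-\mathbb E_0\psi-\Delta\ge3/4.\tag{4}$$

**The error.** Let $\Theta(\mu)\in[0,1]$ be the expected value of $\psi$ in the table $\mu$, averaged over epochs. Any estimator with values in $[0,1]$ satisfies $\mathbb E_1\hat\Theta-\mathbb E_0\hat\Theta\le\Delta$. By (4), its mean absolute error is at least $3/8$ under one of the priors.

Let $A_0$ be the algorithm $A$ with $\alpha$ replaced by $0$. On $\mathcal F$,
$$g_{A_0}-g_A=\frac{\alpha kwJ}{4T}\,\Theta.$$
Hence one of $A$ and $A_0$ has the announced minimax error. Since $A_0$ is $1$-stable, it remains to check the stability of $A$.

**Stability.** Fix an arbitrary table and a round $t$. The coefficient of $\mu_t(a)$ in $G_A$ is the probability of playing $a$ at $t$, plus an indirect effect through $\psi$. The probabilities sum to 1. There is an indirect effect only if $a\le q$ and $t$ lies on the plateau of some window $j$.

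Let $\pi_a(y)$ and $\pi_a'(y)$ be the posterior probabilities of $x_j=a$ under priors 1 and 0, viewed as functions of $y=(y_1,\dots,y_k)$. Turning one observation of arm $a$ in $y_j$ from 0 to 1 multiplies $p_a(y_j)$ by
$$\rho=\frac{1+2b}{1-2b}\le1+8b\le3,$$
and leaves the other $p_x(y_j)$ unchanged. It therefore changes $Z$ by
$$\log\big(1+(\rho-1)\pi_a\big)-\log\big(1+(\rho-1)\pi_a'\big),$$
which is at most $8b(\pi_a+\pi_a')$ in absolute value. It also changes every posterior probability by a factor of at most 3.

We need the mean of $\pi_a+\pi'_a$ when $t$ is assigned to $a$ and its click is set to 0. Draw all clicks in advance, draw an unconditioned assignment, and exchange $t$ with a uniformly chosen round assigned to $a$. This produces the conditioned assignment. At most two entries of $y$ change, including the one set to 0. The required mean is thus at most $9\,\mathbb E(\pi_a+\pi'_a)$, and these bounds sum over $a$ to at most 18.

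Round $t$ is assigned to $a$ with probability at most $2v/w$. The expected reward of the second half is $\alpha kw$-Lipschitz in $\psi$, and $\psi$ is $(2/z)$-Lipschitz in $Z$. The absolute indirect effects therefore sum to at most
$$\frac{2v}w\cdot\alpha kw\cdot\frac2z\cdot8b\cdot18=\frac{576\,\alpha vb}{\gamma\lambda}\le\frac L2.$$
Since $1+L/2\le L$, the algorithm is $L$-stable. ∎

### 5.2 Proofs of the lower bounds

Let $\bar N$ be the expected number of records of a given arm per window, averaged over the windows of an epoch.

**Lemma 2.**

*(a) If $q=1$, $b=1/(4\sqrt v)$ and $\bar N\le v$, then $I-\frac1k\sum_jI_j\ge(1-\bar N/v)/64$.*

*(b) If $q\ge15$, $v\ge64\lambda$, $b=2\sqrt{\lambda/v}$ and $\bar N\le v/64$, then $I-\frac1k\sum_jI_j\ge\lambda/4$.*

*Proof.* An observation of a raisable arm off the plateau can be simulated from one on the plateau, by sometimes replacing it with a fair coin. To bound $I_j$ from above, we may thus assume $\varphi\equiv1$. We use throughout that $\mathrm{KL}(\mathrm{Ber}(1/2+b)\,\|\,\mathrm{Ber}(1/2))\le4b^2$.

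(a) Let $F(i)$ be the information in $i$ observations $Y_1,\dots,Y_i$ of arm 1. Its increments $H(Y_i\mid Y_1,\dots,Y_{i-1})-H(Y_1\mid X)$ are nonincreasing. With $s=F(v)-F(v-1)$, it follows that $F(i)\le F(v)+s(i-v)$ for all $i\ge0$. The logged actions are independent of the symbol, so averaging over the number of records gives
$$\frac1k\sum_jI_j\le I-s(v-\bar N).$$

Let $\pi$ be the posterior probability of symbol 1 after $v-1$ observations. Pinsker's inequality gives $s\ge2b^2\,\mathbb E[\pi(1-\pi)]$. It also shows that the two laws of these observations are at total variation distance at most $\sqrt{2vb^2}<1/2$. Hence
$$\mathbb E[\pi(1-\pi)]\ge\tfrac12\,\mathbb E\min\{\pi,1-\pi\}\ge\tfrac18,$$
and $s\ge b^2/4=1/(64v)$.

(b) Comparing each law with that of symbol 0 gives $\frac1k\sum_jI_j\le4b^2\bar N\le\lambda/4$. For the live observations, declare an arm raised when its empirical mean exceeds $1/2+b/2$. By Hoeffding's inequality, this identifies the symbol except with probability $qe^{-vb^2/2}\le1/16$. Fano's inequality gives $I\ge\frac{15}{16}\lambda-\log2\ge\lambda/2$. ∎

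*Proof of Theorem 2(i).* Take $u=\lceil(T/V)^{2/3}\rceil$ and
$$q=1,\quad w=6u,\quad v=4u,\quad b=\frac1{4\sqrt v},\quad\varphi(s)=\min\Big\{1,\frac su,\frac{6u-s}u\Big\}.$$
The drift per round is at most $b/u\le V/T$, so $\mathcal F\subset\mathcal S_V$. Since $\bar N=w/K\le3v/4$, Lemma 2(a) gives the first part of (2) with $\gamma=1/1024$.

Take $k=\lceil100\gamma^{-2}\log(2T)\rceil$ and $J=\lfloor T/(2kw)\rfloor$. For large $T$ we have $J\ge1$, hence $kwJ/T\ge1/4$. Moreover $vb\asymp(T/V)^{1/3}$, $2kw\le C(T/V)^{2/3}\log T$ and $2^k=T^{O(1)}$. Proposition 1 concludes. ∎

*Proof of the lower bound in Theorem 1.* It suffices to prove the two terms separately.

**The term $m^{-1/2}$.** Compare the default static table with the one in which arm 1 is raised by $h=1/(4\sqrt m)$. The logs have divergence at most $4mh^2=1/4$, and hence total variation distance below $1/2$.

Let $T_1=\lfloor T/2\rfloor$ and $\kappa=\min\{L-1,\sqrt m\}$. The algorithm plays arm 1 for $T_1$ rounds and obtains a mean click $\bar r$. In each later round it plays arm 1 with probability $\frac12+\frac12\sin(\kappa(\bar r-\frac12))$, and arm $K$ otherwise. It is $(1+\kappa)$-stable.

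In the first table the sine has mean 0. In the second, its mean is the imaginary part of $(\cos\vartheta+2ih\sin\vartheta)^{T_1}$, where $\vartheta=\kappa/(2T_1)$. This number has modulus at least $1-\kappa^2/(8T_1)\ge1/2$. Its argument lies in $[\kappa h/2,2\kappa h]\subset[0,1/2]$. The two CTRs thus differ by at least $c\kappa h$, and Le Cam's two-point argument gives error at least $c\min\{1,L/\sqrt m\}$.

**The drift term.** We may assume $\delta>0$. Let $q_0=\min\{K-1,\lfloor T/(128m)\rfloor\}$. Take $q=q_0$ if $q_0\ge15$, and $q=1$ otherwise. In both cases $\lambda\asymp\Lambda$ and $\lambda\le\ell$. Take $J=1$, $\varphi\equiv1$, $b$ as in Lemma 2, and
$$v=\big\lceil(m/V)^{2/3}\lambda^{1/3}\big\rceil,\qquad k=\lfloor m/(2v)\rfloor.$$
If $c_0$ is small enough, then $v\ge64\lambda$ and $k$ exceeds any prescribed absolute constant. Since $b\le2\sqrt{\lambda/v}$, the variation is at most $kb\le m\sqrt\lambda\,v^{-3/2}\le V$.

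If $q\ge15$, take $w=\lfloor vT/(128m)\rfloor\ge qv$. Then $\bar N\le v/128+1\le v/64$, and (2) holds with $\gamma=1/16$ by Lemma 2(b).

If $q=1$, take $w=\max\{v,\lfloor vT/(2m)\rfloor\}$ and $\gamma=\delta/1024$. When $k\gamma^2<100\log2$, we have $\delta v^{-1/2}\le Cm^{-1/2}$, so the term already proved dominates the drift term. Otherwise $k\ge4/\delta$, and
$$\bar N\le\frac{wm}T+\frac1k\le v\Big(1-\frac\delta2\Big)+\frac\delta4\le v\Big(1-\frac\delta4\Big).$$
Then (2) holds by Lemma 2(a).

In both cases $cT\le2kw\le T$, $\gamma\ge\delta/1024$, and
$$\frac{\lambda}{vb}\ge\frac12\sqrt{\frac\lambda v}\ge c\Big(\frac{V\Lambda}m\Big)^{1/3}.$$
Proposition 1 concludes. ∎

### 5.3 Proofs of the upper bounds

*Proof of the upper bound in Theorem 1.* Take $w=\lceil T\varepsilon/V\rceil$ and $u=\lceil\ell/\beta^2\rceil$. From $\beta^{3/2}\le\varepsilon\le1$ we get
$$u\le w\le T,\qquad\frac{wm}T\ge\frac\ell{\varepsilon^2},\qquad\frac{wV}T\le2\varepsilon,\qquad\frac{uV}T\le2\beta\varepsilon.$$
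Let $\tilde r$ be the completed table. Let $r^\circ$ agree with $\tilde r$ on the cells filled in step 2, and with $\mu$ elsewhere. Write $V_E$ for the variation of $\mu$ inside an interval $E$.

**Real records.** Condition on the logged actions. Each record fills at most one cell, so the rows of $r^\circ$ are independent. Thus $g_A(r^\circ)$ has mean $g_A(\mathbb E\,r^\circ)$, and variance at most $L^2/T$ by the Efron–Stein inequality. In a block $B$, each row of $\mathbb E\,r^\circ$ is within $V_B$ of the corresponding row of $\mu$. By (1),
$$\mathbb E|g_A(r^\circ)-g_A(\mu)|\le\frac L{\sqrt T}+\frac{2LuV}T\le\frac L{\sqrt T}+4L\beta\varepsilon.$$

**Bootstrapped records.** For a window $W$, let $\xi_W$ be the largest deviation of an arm's mean click from its conditional expectation given the actions. Set $\xi_W=1$ if some arm has no record.

Each arm has an expected number $N\ge\ell/(2\varepsilon^2)$ of records in $W$. Some arm has fewer than $N/2$ with probability at most $\min\{1,Ke^{-N/8}\}\le C\ell/N$. Otherwise, Hoeffding's inequality and a union bound show that the conditional second moment of $\xi_W$ is at most $C\ell/N$. Hence $\|\xi_W\|_{L^2}\le C\varepsilon$.

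Let $N_B(a)$ count the records of arm $a$ in block $B$. The number of rows of $B$ left incomplete by step 2 is $Y_B=\max_a(|B|-N_B(a))_+$. Since $\mathbb EN_B(a)$ is within 1 of $(1-\delta)|B|$, the lower Chernoff bound gives
$$\|Y_B\|_{L^2}\le\delta|B|+C\sqrt{|B|\ell}\le C(\delta+\beta)|B|.$$
By (1) and Cauchy–Schwarz,
$$\mathbb E|g_A(\tilde r)-g_A(r^\circ)|\le\frac LT\sum_W\sum_{B\subset W}\mathbb E\big[Y_B(V_W+\xi_W)\big]\le CL(\delta+\beta)\varepsilon.$$
Adding the two displays proves the bound. For windowed BRED, (1) directly gives error at most $\frac LT\sum_W|W|(V_W+\mathbb E\xi_W)\le CL\varepsilon$. ∎

For Theorem 2(ii) we need a standard form of analytic continuation.

**Lemma 3.** *Let $\Omega\supset[0,1]$ be an open rectangle in $\mathbb C$, symmetric about the real axis, and let $0<\theta^*\le1$. There are $c_3,C_3>0$ such that, for every integer $D\ge1$, some nodes $\theta_0,\dots,\theta_D\in[0,\theta^*]$ and real weights satisfy $\sum_i|\omega_i|\le e^{C_3D}$ and*
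$$\Big|f(1)-\sum_i\omega_if(\theta_i)\Big|\le C_3e^{-c_3D}\sup_\Omega|f|$$
*for every $f$ holomorphic on $\Omega$.*

*Proof.* Let $\Phi$ map $\Omega$ conformally onto the unit disc, with $\Phi(0)=0$ and $\Phi'(0)>0$. By symmetry, $\Phi$ is real and increasing on $\Omega\cap\mathbb R$. Put $\rho=\Phi(1)$, $a=\min\{\Phi(\theta^*),(1-\rho)/3\}$, $x_i=ia/D$ and $\theta_i=\Phi^{-1}(x_i)$.

Let the $\omega_i$ be the Lagrange weights for evaluation at $\rho$ from the nodes $x_i$. Then $|\omega_i|\le(D/a)^D/(i!(D-i)!)$, so $\sum_i|\omega_i|\le(2e/a)^D$. By Hermite's formula, the interpolation error is
$$\frac1{2\pi i}\oint_{|\zeta|=1-a}\frac{f(\Phi^{-1}(\zeta))}{\zeta-\rho}\prod_{j=0}^D\frac{\rho-x_j}{\zeta-x_j}\,d\zeta.$$
Its modulus is at most $a^{-1}\big(\rho/(1-2a)\big)^{D+1}\sup_\Omega|f|$, and $\rho<1-2a$. ∎

*Proof of Theorem 2(ii).* Constants now depend on $K$. Take
$$\tau=\lfloor c_1(T/V)^{2/3}\log T\rfloor,\qquad w=\lceil(T/V)^{2/3}\rceil,\qquad u=\lceil\log^2T\rceil.$$
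For large $T$ we have $u\le w\le\tau\le T$. Averaging over the baseline $\nu$, define the polynomial
$$f(\zeta)=\mathbb E\,g_A\big(\nu+\zeta(\mu-\nu)\big).$$
The quantity to estimate is $f(1)=g_A(\mu)$.

**Estimating $f$ near zero.** Let $\theta\le1/(8K)$. In a block $B$, the number of requests for real records has mean at most $|B|/(8K)$. The number of even-round records of each arm has mean at least $|B|/(3K)$. By Chernoff's bound, every arm has enough records for all the requests, except with probability $Ce^{-cu}$. This event depends only on the logged actions and the request coins.

Condition on these and on the odd-round records. Each real record served at round $t$ is a fresh click whose mean is within $2uV/T$ of the true mean at $t$. An episode can therefore be coupled with a run in the table $\nu+\theta(\mu-\nu)$, except with probability
$$C\tau\big(uV/T+e^{-cu}\big)\le CT^{-1/6}\log^3T.$$
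The simulated episodes use disjoint data and independent randomness, so $\mathrm{Var}\,\hat g(\theta)\le3\tau/T$. For large $T$, it follows that
$$\mathbb E|\hat g(\theta)-f(\theta)|\le T^{-1/7}.\tag{5}$$

**Bounding $f$ off the real axis.** For a window $W$, put $\Gamma_W=\sum_{t\in W}\|\mu_t-\nu_t\|_\infty^2$. Let $\xi_W$ be the largest deviation from its mean among the $K$ unclipped averages of step 2. Then
$$\Gamma_W\le2|W|\xi_W^2+2|W|^3V^2/T^2\le2|W|\xi_W^2+C.$$
Hoeffding's inequality gives $\Pr(|W|\xi_W^2>s)\le Ce^{-cs}$. Hence there is $y_0>0$, depending only on $K$, such that $\mathbb E\exp(32y_0^2\Gamma_W)\le2$.

Let $\Omega=\{\theta+iy:-1/4<\theta<5/4,\ |y|<y_0\}$. For $\zeta=\theta+iy\in\Omega$, the real table $\bar\mu=\nu+\theta(\mu-\nu)$ has entries in $[1/8,7/8]$. Consider the CTR polynomial of one episode at the complex table $\bar\mu+iy(\mu-\nu)$. Summing over histories expresses it as the expectation, in the table $\bar\mu$, of the realized CTR times
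$$\prod_t(1+iys_t),\qquad s_t=\big(\mu_t(a_t)-\nu_t(a_t)\big)\,\frac{r_t-\bar\mu_t(a_t)}{\bar\mu_t(a_t)(1-\bar\mu_t(a_t))}.$$
Here $a_t$ and $r_t$ are the actions and clicks of the run. Since $|s_t|\le8\|\mu_t-\nu_t\|_\infty$, the product has modulus at most $\exp(32y^2\sum_W\Gamma_W)$, where the sum is over the episode's windows. There are at most $3\tau/w$ of them, and the $\Gamma_W$ are independent. Averaging over episodes gives
$$\sup_\Omega|f|\le2^{3\tau/w}\le T^{3c_1}.\tag{6}$$

**Extrapolation.** Use the nodes and weights of Lemma 3 with $\theta^*=1/(8K)$ and $D=\lfloor\log T/(14C_3)\rfloor$. By (5) and (6), the expected error is at most
$$T^{-1/14}+C\,T^{3c_1-c_3/(14C_3)}.$$
The constants $c_3$ and $C_3$ do not depend on $c_1$, so a small enough $c_1$ concludes the proof. ∎

We close the analysis with two remarks on its meaning and scope.

*Remark 1.* The realized CTR of an algorithm with memory $\tau$ is an average over independent episodes, so its standard deviation is at most $\sqrt{\tau/T}$. Take $K=2$, $V=1$ and $L=\infty$ in Theorem 2(i). One live run measures the resulting algorithm to within $O(T^{-1/6}\sqrt{\log T})$ in every environment. Yet a uniform log of the same size leaves a worst-case error of at least $1/100$. The failure of offline evaluation is therefore not caused by erratic live performance.

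*Remark 2.* We make no claim that a particular algorithm, such as UCB or LinUCB, attains these lower bounds. The upper bounds are proved without contexts, and the estimators use the value of $V$. Outside the two cases of Corollary 1, the bounds of Theorem 1 can differ by the factor $(\ell/\Lambda)^{1/3}$ and by the term $\beta\varepsilon$. The constants have not been optimized.

## 6. Conclusion

For stable algorithms and a log with one record per round, bootstrapping on windows is minimax optimal under drift. Its bias/variance trade-off cannot be removed by a better estimator. For bounded $L$, the resulting error $(KV\log K/T)^{1/3}$ has the same order as the per-round regret guarantee of Besbes et al. (2014). It is thus as large as the differences between good learners that one might hope to measure.

For fixed $K$ and moderate drift, a denser log reduces the drift term in proportion to the fraction of records still missing. When the drift also obeys a speed limit, stability can be replaced by a bound on memory, up to order $(T/V)^{2/3}\log T$ and no further.

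Two questions remain open. One is whether the same memory threshold holds under a variation budget alone, where the drift may concentrate in a few episodes. The other is which algorithms used in practice can be evaluated faster than the worst case.

## Supplementary material

We verify that the stable class contains a standard learner. It keeps one weight per arm and resets all weights to 1 every $\tau$ rounds. With probability $\epsilon$ it plays a uniform arm, and multiplies that arm's weight by $1+\eta$ if it receives a click. Otherwise it samples from the normalized weights $p$ and makes no update. We claim that it is $L$-stable with
$$L=3+2\epsilon\tau\eta^2/K.$$
The usual tuning $\eta^2=K\log K/(\epsilon\tau)$ then gives $L=3+2\log K$.

Fix a round $t$. Let $\Psi$ be the expected sum of $\langle p_s,\mu_s\rangle$ over the later rounds $s$ of the episode, as a function of the weights after round $t$. Let $U$ be the logarithm of the total weight. Its conditional expected increment at round $s$ is $\frac\epsilon K\sum_a\mu_s(a)\log(1+\eta p_s(a))$. With $h(x)=x-\log(1+x)$, this gives
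$$\eta\Psi=\frac K\epsilon\,\mathbb E[U_{\rm end}-U_{\rm start}]+\sum_s\sum_a\mu_s(a)\,\mathbb E\,h(\eta p_s(a)).$$

Now multiply the starting weight of arm $i$ by $1+\eta$, and call $\Delta_i\Psi$ the resulting change. The updates do not depend on the weights, so the two runs can share them. At any time, $U$ changes by at most $\eta p(i)$, and $p$ changes by at most $2\eta p(i)$ in $\ell_1$ norm. The map $x\mapsto h(\eta x)$ is $\eta^2$-Lipschitz on $[0,1]$. Summing over $i$ yields
$$\sum_i|\Delta_i\Psi|\le2K/\epsilon+2\tau\eta^2.$$
The coefficient of $\mu_t(i)$ in $G_A$ is $\Pr(a_t=i)+\frac\epsilon K(1-\epsilon)\,\mathbb E\,\Delta_i\Psi$. Summing absolute values over $i$ proves the claim.
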